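# A ONE-CONTRACTION PROOF OF NOOR'S THEOREM ON NONLINEAR MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noor (1995) proved that a class of mixed variational inequalities in a Hilbert space has a unique solution, for strongly monotone Lipschitz operators with a Lipschitz perturbation, under two conditions, M and L, on the constants. We prove this theorem by applying the contraction principle once, to an explicit map, without solving auxiliary inequalities or inverting any operator. Condition M is not needed. Under Condition L the map also gives a linearly convergent algorithm with one projection per step.

*Mathematics Subject Classification.* 49J40, 90C33.
*Key words and phrases.* Variational inequalities, projection, contraction principle.

## 1. Introduction and Formulation

The classical way to solve a strongly monotone Lipschitz variational inequality is to write it as a fixed point equation for a projection and to check that the resulting map is a contraction. Noor [5] considered a wider class, in which the constraint is placed on a nonlinear image $g(u)$ of the unknown and a form $b$ is added. He regarded the projection method as unavailable for this class and used the auxiliary principle instead. His proof has a separate uniqueness argument. For existence, it takes from the literature the solvability of an auxiliary inequality, itself constrained through $g$. It then describes the admissible step sizes by a radical whose radicand is not shown to be positive. We show that one projection map proves the whole theorem.

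The closest earlier work concerns inequalities without the form $b$, and follows two lines.

The first uses the map $u\mapsto u-g(u)+P(g(u)-\rho Tu)$, where $P$ is the projection onto the constraint set. This map goes back to Noor [4]; for relaxed versions, see [1, 8]. It is usually estimated by the triangle inequality, which leads to restrictive conditions on the constants (see [1, Remark 2.2] and Remark 2.1 below).

The second line obtains better conditions by combining two existence results. Nesterov and Scrimali [3] place a variational inequality inside an outer contraction. Wachsmuth [9] and Anh, Hai and Manh [1, Theorem 2.2] invert an operator and then apply an existence theorem to the transformed problem; see also Pang and Yao [6]. Once $b$ has been removed, inversion gives the shortest proof of Noor's theorem that we can assemble from the literature. We compare it with ours in Remark 2.2.

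We use a relaxed version of the map of [4]. Our contribution is the sum-of-squares estimate (2.5), which we have not found in these works, together with an explicit step size. They allow the direct method to prove the theorem of [5] in full. We also use the elementary observation that the hypotheses of [5] force $b$ to be bilinear. Remark 2.3 shows that the method extends to forms that really are nondifferentiable.

Let $H\neq\{0\}$ be a real Hilbert space, let $K\subset H$ be nonempty, closed and convex, and let $T,g,A:H\to H$. The problem is to find $u\in H$ with $g(u)\in K$ and

$$\langle Tu-A(u),\,v-g(u)\rangle+b(u,v)-b(u,g(u))\ge0\qquad\text{for all }v\in K.\tag{1.1}$$

Here $b:H\times H\to\mathbb R$ satisfies, for some $\gamma>0$ and all $u,v,w\in H$:

(i) $b(\cdot,v)$ is linear;

(ii) $b(u,v)\le\gamma\|u\|\|v\|$;

(iii) $b(u,v)-b(u,w)\le b(u,v-w)$.

Two special cases connect (1.1) with the work above.

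**I.** For $A=0$ and $b=0$ we obtain the general variational inequality of [4]. It can also be read as a quasi-variational inequality with the moving set $K+u-g(u)$, which is the setting of [3, 9].

**II.** If in addition $g$ is the identity, we obtain the classical variational inequality [2].

**Definition 1.1.** An operator $S:H\to H$ is *strongly monotone* with constant $\alpha>0$ if $\langle Su-Sv,u-v\rangle\ge\alpha\|u-v\|^2$ for all $u,v$. It is *Lipschitz* with constant $\beta>0$ if $\|Su-Sv\|\le\beta\|u-v\|$ for all $u,v$.

If both properties hold, then $\alpha\le\beta$, and expanding the square gives

$$\|u-v-s(Su-Sv)\|^2\le(1-2s\alpha+s^2\beta^2)\|u-v\|^2\qquad(s>0).\tag{1.2}$$

As in [5], we denote the strong monotonicity and Lipschitz constants of $T$ by $\alpha,\beta$, those of $g$ by $\eta,\xi$, and the Lipschitz constant of $A$ by $\mu$. Put $k=\eta/\xi\le1$ and $c=\gamma+\mu$. The two conditions of [5] are the following.

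**Condition M.** $kc<\alpha$.

**Condition L.** $\beta\sqrt{1-2\eta+\xi^2}+\xi c<\alpha$.

Besides the theorems of Riesz and Banach, we need only the characterization of the projection $P$ onto $K$ [2, Chapter I]:

$$x=Py\iff x\in K\ \text{ and }\ \langle x-y,v-x\rangle\ge0\ \text{ for all }v\in K.\tag{1.3}$$

Adding two instances of (1.3) gives the familiar inequality

$$\|Py_1-Py_2\|^2\le\langle Py_1-Py_2,\,y_1-y_2\rangle.\tag{1.4}$$

## 2. Main Results

The following is Theorem 2.1 of [5], with Condition M omitted.

**Theorem 2.1.** *Let $T$ and $g$ be strongly monotone and Lipschitz, let $A$ be Lipschitz, and let $b$ satisfy* (i)–(iii). *If Condition L holds, then there is exactly one $u\in H$ with $g(u)\in K$ that satisfies* (1.1).

**Proof.**

(a) *The fixed point equation.* By (i), replacing $u$ by $-u$ reverses (iii), so (iii) is an equality. The same substitution in (ii) gives $|b(u,v)|\le\gamma\|u\|\|v\|$. Thus $b(u,\cdot)$ is additive and continuous, hence linear, and $b(u,v)=\langle Bu,v\rangle$ for a linear operator $B$ with $\|B\|\le\gamma$.

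With $F=T-A+B$, inequality (1.1) reads $\langle Fu,v-g(u)\rangle\ge0$. By (1.3), for any $\lambda,\rho>0$ the solutions of the problem are exactly the fixed points of

$$\Phi(u)=u-\lambda g(u)+\lambda P\Big(g(u)-\frac\rho\lambda Fu\Big).\tag{2.1}$$

(b) *The parameters.* Take

$$\lambda=\frac{\eta}{\xi^2},\qquad\rho=\frac{\alpha-\xi c}{\beta^2},\qquad t=\sqrt{1-2\rho\alpha+\rho^2\beta^2}.\tag{2.2}$$

Condition L says that $\rho\beta>\sqrt{1-2\eta+\xi^2}$; in particular $\rho>0$. Since $\alpha=\rho\beta^2+\xi c$, we have

$$2\xi t\le\xi^2+t^2=1+\xi^2-\rho^2\beta^2-2\rho\xi c<2\eta-2\rho\xi c,$$

that is,

$$t+\rho c<k.\tag{2.3}$$

(c) *The contraction.* Given $u_1,u_2\in H$, put

$$d=u_1-u_2,\qquad p=d-\lambda\big(g(u_1)-g(u_2)\big),\qquad q=d-\rho(Fu_1-Fu_2).$$

Applying (1.2) to $g$ and to $T$, and noting that $B-A$ is Lipschitz with constant $c$, we get

$$\|p\|^2\le(1-k^2)\|d\|^2,\qquad\|q\|\le(t+\rho c)\|d\|.\tag{2.4}$$

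Let $y_i=g(u_i)-(\rho/\lambda)Fu_i$ and $z=\lambda(Py_1-Py_2)$. Then $\Phi(u_1)-\Phi(u_2)=p+z$ and $\lambda(y_1-y_2)=q-p$. So (1.4) gives $\langle z,p\rangle\le\langle z,q\rangle-\|z\|^2$, and therefore

$$\|p+z\|^2\le\|p\|^2+2\langle z,q\rangle-\|z\|^2\le\|p\|^2+\|q\|^2.\tag{2.5}$$

By (2.4) and (2.5), $\Phi$ is Lipschitz with constant

$$\theta=\sqrt{1-k^2+(t+\rho c)^2},$$

and $\theta<1$ by (2.3). By Banach's theorem, $\Phi$ has exactly one fixed point. ∎

**Remark 2.1.** The usual estimate uses only that $P$ is nonexpansive, and gives $\|p+z\|\le2\|p\|+\|q\|$ in place of (2.5). With (2.4), this cannot yield a contraction when $k\le\sqrt3/2$. Condition L, however, allows every $k\in(0,1]$: take $\alpha=\beta=1$, $\xi=k$, $\eta=k^2$ and $c$ small. Thus (2.5) is what lets the direct method reach the full theorem.

**Remark 2.2.** After step (a), one could instead finish by inversion, in the manner of [1, 9]. That route has four further steps:

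1. Derive $\langle Fu_1-Fu_2,g(u_1)-g(u_2)\rangle\ge m\|u_1-u_2\|^2$, with $m>0$, from Condition L.
2. Prove that $g$ is onto and has a Lipschitz inverse.
3. Check that $F\circ g^{-1}$ is strongly monotone and Lipschitz.
4. Solve the classical variational inequality for $F\circ g^{-1}$.

Steps 2 and 4 each need an existence theorem, or a contraction argument when written out, and the final iteration evaluates $g^{-1}$ at every step. The proof above uses one contraction, built directly from the data. Inversion has the merit of applying whenever the inequality in step 1 holds, even if Condition L fails. Our claim is greater simplicity under the hypotheses of [5].

**Remark 2.3.** The form $b$ was meant in [5] to be nondifferentiable, which (i)–(iii) exclude by step (a). Theorem 2.1 remains true, with the same $\theta$, if (i)–(iii) are replaced by the following weaker assumption, familiar from contact mechanics [7]: each $b(u,\cdot)$ is convex and lower semicontinuous, and

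$$b(u_1,v_2)-b(u_1,v_1)+b(u_2,v_1)-b(u_2,v_2)\le\gamma\|u_1-u_2\|\|v_1-v_2\|\tag{2.6}$$

for all $u_1,u_2,v_1,v_2\in H$. An example is $b(u,v)=\gamma\|u\|\|v\|$.

To prove this, keep the parameters (2.2). Let $w=w(u)$ be the unique minimizer over $K$ of the strongly convex, lower semicontinuous function

$$v\mapsto\tfrac\lambda2\|v-g(u)\|^2+\rho\langle Tu-A(u),v\rangle+\rho b(u,v).$$

It is characterized by $w\in K$ and

$$\langle\lambda(w-g(u))+\rho(Tu-A(u)),\,v-w\rangle+\rho b(u,v)-\rho b(u,w)\ge0\qquad\text{for all }v\in K.\tag{2.7}$$

Hence the solutions of (1.1) are the fixed points of $\Phi(u)=u-\lambda g(u)+\lambda w(u)$.

Define $d,p,q$ as in (c), now with $F=T-A$, and put $z=\lambda(w(u_1)-w(u_2))$. Test (2.7) for $u_1$ with $v=w(u_2)$, and for $u_2$ with $v=w(u_1)$. Adding and using (2.6) gives $\langle z+p-q,z\rangle\le\rho\gamma\|d\|\|z\|$. Consequently

$$\|p+z\|^2\le\|p\|^2+2\big(\|q\|+\rho\gamma\|d\|\big)\|z\|-\|z\|^2\le\|p\|^2+\big(\|q\|+\rho\gamma\|d\|\big)^2.$$

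Since $\|q\|\le(t+\rho\mu)\|d\|$, the right side is at most $\theta^2\|d\|^2$, and Banach's theorem applies again.

Under the hypotheses of Theorem 2.1, the proof also yields an explicit method.

**Algorithm 2.1.**

(a) Choose $u_0\in H$ and a tolerance $\varepsilon>0$, and take $\lambda,\rho$ from (2.2).

(b) Compute $u_{n+1}=\Phi(u_n)$ from (2.1).

(c) Stop if $\theta\|u_{n+1}-u_n\|\le(1-\theta)\varepsilon$; otherwise return to (b).

**Remark 2.4.** If $u$ is the solution, then $\|u_n-u\|\le\theta^n\|u_0-u\|$, and the algorithm stops with $\|u_{n+1}-u\|\le\varepsilon$. Each step costs one projection onto $K$, whereas each step of Algorithm 2.1 in [5] solves an auxiliary variational inequality involving $g$. The intermediate points $g(u_n)$ need not lie in $K$.

## References

[1] P. K. Anh, T. N. Hai and N. V. Manh, "Regularized neural network for general variational inequalities involving monotone couples of operators in Hilbert spaces," arXiv:2412.19054.

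[2] D. Kinderlehrer and G. Stampacchia, *An introduction to variational inequalities and their applications*, Academic Press, New York, 1980.

[3] Yu. Nesterov and L. Scrimali, "Solving strongly monotone variational and quasi-variational inequalities," *Discrete Contin. Dyn. Syst.*, 31 (2011), 1383–1396.

[4] M. A. Noor, "General variational inequalities," *Appl. Math. Lett.*, 1 (1988), 119–122.

[5] M. A. Noor, "Some nonlinear variational inequalities," *Tamkang J. Math.*, 26 (1995), no. 2.

[6] J.-S. Pang and J.-C. Yao, "On a generalization of a normal map and equation," *SIAM J. Control Optim.*, 33 (1995), 168–184.

[7] M. Sofonea and A. Matei, *Mathematical models in contact mechanics*, Cambridge University Press, Cambridge, 2012.

[8] N. V. Tran, "A second-order dynamical system for solving generalized inverse mixed variational inequality problems," arXiv:2601.16043.

[9] G. Wachsmuth, "Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control," arXiv:1909.02934.
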